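\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A uniform Lusin theorem in RKHS with application to almost everywhere derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soit $\HS$ un espace de Hilbert à noyau reproduisant séparable, formé de fonctions mesurables sur une partie de $\R^d$ munie d'une densité de probabilité strictement positive. Nous montrons que toute fonction de $\HS$ est approximativement différentiable à l'ordre $m$ presque partout si et seulement si, hors d'ensembles de probabilité arbitrairement petite, le noyau est dominé par un multiple du noyau de Matérn de l'espace de Sobolev $H^m(\R^d)$. La preuve repose sur un théorème de Lusin uniforme, qui étend le théorème de Nikishin--Maurey de $L^2$ aux espaces $H^s(\R^d)$, $s>0$, ainsi qu'à des espaces d'énergie du premier ordre.
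\end{abstract}

\begin{abstract}
Let $\HS$ be a separable reproducing kernel Hilbert space (RKHS) of measurable functions on a subset of $\R^d$ carrying a positive probability density. We prove that every function of $\HS$ is approximately differentiable of order $m$ almost everywhere if and only if, outside sets of arbitrarily small probability, the kernel is dominated by a multiple of the Matérn kernel of the Sobolev space $H^m(\R^d)$. The proof rests on a uniform Lusin theorem: if each function of $\HS$ coincides with a function of $H^s(\R^d)$ outside a small set, then a single small set works for all of them. This extends the Nikishin--Maurey theorem from $L^2$ to every order $s>0$. Its quantitative form also holds for first-order energy spaces on general measure spaces, with absolute constants. We deduce a spectral criterion for continuous stationary kernels, and a representer theorem for locally averaged derivative data.
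\end{abstract}

\section*{Introduction}

Kernel methods can learn from derivatives as well as from function values. Given a RKHS $\HS$ on $\X\subset\R^d$ with kernel $K$, a differential operator $L$ and observations $(x_i,y_i)$, one minimizes
\begin{equation}\label{eq:reg}
\frac1n\sum_{i=1}^n \big(Lh(x_i)-y_i\big)^2+\lambda\|h\|^2,\qquad h\in\HS .
\end{equation}
Which kernels may be used here? El-Boukkouri, Garnier and Roustant \cite{EGR} look for minimal conditions on $K$ under which $h\mapsto Lh(x)$ is a continuous linear form at every $x$. For the derivative on the line, they obtain this reproducing property when $K$ is $C^1$ and has a continuous cross derivative near the diagonal. The reproducing property is also the standing assumption of recent learning theory for \eqref{eq:reg} \cite{PIKS}.

This property makes all the functions of $\HS$ differentiable at the same points. When the inputs are drawn from a density, less is needed for derivative data to make sense: each $h\in\HS$ should be differentiable outside a null set, \emph{which may depend on $h$}. The Laplace kernel $e^{-|x-y|}$ on $\R$ has this weaker property, because its RKHS is $H^1(\R)$, although the derivative reproducing property fails at every point. More generally, the weaker property holds at order $m$ whenever $\HS\subset H^m(\R^d)$, provided that derivatives are taken in the approximate sense, as is usual for measurable functions.

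We show that, up to sets of small probability, there is no other example. Let $\HS$ be separable and consist of measurable functions, let $P$ be a probability with a positive density on $\X$, and let $G_m$ be the Matérn kernel of $H^m(\R^d)$. Then (Theorem~\ref{thm:main}):
\begin{quote}
\emph{Every function of $\HS$ is approximately differentiable of order $m$ almost everywhere if and only if, for every $\varepsilon>0$, there are a compact set $F$ with $P(F)>1-\varepsilon$ and a constant $C$ such that $C^2G_m(x-y)-K(x,y)$ is positive semidefinite on $F\times F$.}
\end{quote}
For $m\le d/2$, positivity refers to the associated quadratic form. No continuity of $K$ is assumed. When the criterion fails, there is a set of positive probability on which a generic function of $\HS$ meets every $C^m$ function in a null set only.

The difficulty is to find one set $F$ for all the functions of an infinite-dimensional space. The model for such a statement is the theorem of Nikishin and Maurey \cite{Nikishin,Maurey}: a Hilbert space of measurable functions on a probability space embeds in $L^2(F)$ for sets $F$ of almost full measure. Applying it to derivatives is not enough, since an almost everywhere derivative does not determine a function. It may even vanish on the whole of $\HS$ (Example~\ref{ex:singular}).

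Firstly, we therefore prove a Nikishin--Maurey theorem in which $L^2$ is replaced by a space of smooth functions (Theorem~\ref{thm:uniform}). It applies to $H^s(\R^d)$ for all $s>0$. It also applies, with absolute constants, to spaces on which contractions operate, such as energy spaces of weighted graphs and first-order Gaussian Sobolev spaces. The new ingredient is a way of merging smooth functions, each of them wrong on its own small set, by a majority vote that preserves smoothness.

Secondly, we derive the criterion above and make it explicit for continuous stationary kernels. Finally, we return to \eqref{eq:reg}. Under the criterion, and on sets of almost full probability, local averages of $Lh$ have representers in $\HS$. For fixed $\lambda$, the resulting estimator converges to the minimizer of the population risk.

\section{Uniform Lusin property for Hilbert spaces of functions}\label{sec:uniform}

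Let $(\X,\tau)$ be a $\sigma$-finite measure space. By a \emph{function space} we mean a separable real Hilbert space together with a linear map into the measurable functions modulo null sets, which is continuous for local convergence in measure. We use the same letter for an element and for the associated function. Any separable RKHS of measurable functions is a function space.

For a function space $\G$, a measurable set $F$ and a measurable function $f$, put
\[
\|f\|_{\G(F)}=\inf\{\|g\|_\G:\ g\in\G,\ g=f \text{ a.e. on } F\}\in[0,+\infty].
\]
Where it is finite, this is the norm of the quotient of $\G$ by a closed subspace. It is thus a Hilbert norm, and the infimum is attained at a \emph{minimal extension} that depends linearly on $f$.

\subsection{Main result}

In this section $(\Omega,\nu)$ denotes a finite probability space with atoms of positive mass, $\E$ its expectation and $\|\cdot\|_\nu$ the norm of $L^2(\nu)$.

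\begin{definition}\label{def:family}
Let $\psi\ge0$ be measurable on $\X$. A \emph{$\psi$-family} consists of a finite probability space $(\Omega,\nu)$, measurable functions $f_\omega$ and measurable sets $A_\omega\subset\X$, $\omega\in\Omega$, such that:
\begin{itemize}
\item[(a)] $\nu\{\omega: x\notin A_\omega\}\le\psi(x)$ for a.e.\ $x$;
\item[(b)] there is a linear space $V\subset L^2(\nu)$, with $\E v^4\le3(\E v^2)^2$ for all $v\in V$, which contains $f(x):=(f_\omega(x))_{\omega\in\Omega}$ for a.e.\ $x$.
\end{itemize}
\end{definition}

We will use two spaces $V$: the constants, and the sums $\sum_i a_i\omega_i$ of independent random signs. Both satisfy the moment condition.

\begin{definition}\label{def:majority}
A function space $\G$ has the \emph{majority property} with constants $a,b>0$ if, for every nonnegative $\psi\in L^2(\tau)$, there is a measurable set $F$ with $\tau(\X\setminus F)\le a\int\psi^2d\tau$ such that every $\psi$-family satisfies
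\[
\E\|f_\omega\|^2_{\G(F)}\le b\,\E\|f_\omega\|^2_{\G(A_\omega)} .
\]
\end{definition}

\begin{theorem}\label{thm:uniform}
Let $\HS$ and $\G$ be function spaces, and suppose that $\G$ has the majority property with constants $a,b$. Let $\delta,M>0$. Assume that for every $f\in\HS$ there is $g\in\G$ with
\begin{equation}\label{eq:hyp}
\|g\|_\G\le M\|f\|_\HS\qquad\text{and}\qquad\tau\{f\ne g\}\le\delta .
\end{equation}
Then there is a measurable set $F$ with $\tau(\X\setminus F)\le2a^2\delta$ such that
\[
\forall f\in\HS:\qquad\|f\|_{\G(F)}\le\sqrt2\,bM\|f\|_\HS .
\]
\end{theorem}

The first two steps of the proof follow Maurey's scheme of random signs and convex separation \cite{Maurey}. The majority property replaces the pointwise arguments that are available in $L^2$.

\begin{proof}
\emph{Step 1: finitely many functions.} Let $h_1,\dots,h_q\in\HS$. On $\Omega=\{-1,1\}^q$ with the uniform measure, set $f_\omega=\sum_i\omega_ih_i$. Let $g_\omega$ be given by \eqref{eq:hyp}, and put $A_\omega=\{f_\omega=g_\omega\}$ and $\psi(x)=\nu\{\omega:x\notin A_\omega\}$. This is a $\psi$-family, and $\int\psi^2\le\int\psi\le\delta$. Hence there is a set $A$ with $\tau(\X\setminus A)\le a\delta$ and $\E\|f_\omega\|^2_{\G(A)}\le bM^2\E\|f_\omega\|_\HS^2$. In particular, $h_i=\E[\omega_if_\omega]$ has a finite $\G(A)$ norm. Both norms are Hilbertian, so
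\begin{equation}\label{eq:step1}
\sum_i\|h_i\|^2_{\G(A)}\le bM^2\sum_i\|h_i\|_\HS^2 .
\end{equation}

\emph{Step 2: a random set for a finite-dimensional subspace.} We may assume $\HS\neq\{0\}$. Let $\HS_1\subset\HS_2\subset\cdots$ be nonzero finite-dimensional subspaces with dense union, and fix $n$. Consider the sets $A$ such that $\tau(\X\setminus A)\le a\delta$ and $\|\cdot\|_{\G(A)}$ is finite on $\HS_n$. For each of them, write $\|h\|^2_{\G(A)}=\langle B_Ah,h\rangle$, where $B_A$ is a positive semidefinite operator on $\HS_n$.

Let $\Sigma$ be positive definite on $\HS_n$. Applying \eqref{eq:step1} to the images under $\Sigma^{1/2}$ of an orthonormal basis, which span $\HS_n$, we find one of these sets with
\begin{equation}\label{eq:trace}
\tr(\Sigma B_A)\le bM^2\tr\Sigma .
\end{equation}
We claim that the convex hull of the $B_A$ meets the open convex set $U$ of symmetric operators whose eigenvalues are all less than $2bM^2$. Otherwise there is a symmetric $\Sigma\ne0$ with $\tr(\Sigma B_A)\ge\sup_{B\in U}\tr(\Sigma B)$ for all $A$. As the supremum is finite, $\Sigma$ is positive semidefinite and the supremum equals $2bM^2\tr\Sigma$. This contradicts \eqref{eq:trace} for $\Sigma+tI$ with $t>0$ small.

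Thus there are a finite probability space and sets $A_\omega$ such that
\begin{equation}\label{eq:step2}
\tau(\X\setminus A_\omega)\le a\delta\quad(\omega\in\Omega),\qquad
\E\|h\|^2_{\G(A_\omega)}\le2bM^2\|h\|_\HS^2\quad(h\in\HS_n).
\end{equation}

\emph{Step 3: one set for the whole space.} Let $\Psi_n$ be the set of functions $x\mapsto\nu\{\omega:x\notin A_\omega\}$ obtained from the systems that satisfy \eqref{eq:step2}. The sets $\Psi_n$ are nonempty and decreasing. They are convex, since two systems can be mixed, and they lie in the ball of radius $\sqrt{a\delta}$ of $L^2(\tau)$. Their closures are therefore weakly compact and have a common point $\varphi$.

Choose $\varphi_n\in\Psi_n$ with $\sum_n\|\varphi_n-\varphi\|_{L^2}\le(\sqrt2-1)\sqrt{a\delta}$, and set $\psi=\varphi+\sum_n|\varphi_n-\varphi|$. Then $\psi\ge\varphi_n$ for all $n$, and $\int\psi^2\le2a\delta$. Let $F$ be the set that Definition~\ref{def:majority} associates with $\psi$, so that $\tau(\X\setminus F)\le2a^2\delta$.

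For $h\in\HS_n$, the functions $f_\omega=h$ and the sets $A_\omega$ that define $\varphi_n$ form a $\psi$-family. Hence $\|h\|^2_{\G(F)}\le2b^2M^2\|h\|_\HS^2$. The minimal extension from $F$ is thus a bounded linear map on $\bigcup_n\HS_n$, and it extends to $\HS$ by continuity. Equality a.e.\ on $F$ is preserved in the limit, because both norms control local convergence in measure.
\end{proof}

\subsection{Spaces with the majority property}

We will need the following form of the Paley--Zygmund argument.

\begin{lemma}\label{lem:PZ}
Let $V$ be as in Definition~\ref{def:family}. If $v\in V$, $u\in L^2(\nu)$ and $\nu\{u\ne v\}\le1/12$, then $\|v\|_\nu^2\le2\|u\|_\nu^2$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\E[v^2\one_{u\ne v}]\le(3/12)^{1/2}\E v^2=\frac12\E v^2$. Therefore $\frac12\E v^2\le\E[v^2\one_{u=v}]\le\E u^2$.
\end{proof}

Say that \emph{contractions operate} on $\G$ if, for all $q$, all $g=(g_1,\dots,g_q)\in\G^q$ and every map $T:\R^q\to\R^q$ that fixes $0$ and is $1$-Lipschitz for the Euclidean norm,
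\[
T\circ g\in\G^q\qquad\text{and}\qquad\sum_i\|(T\circ g)_i\|_\G^2\le\sum_i\|g_i\|_\G^2 .
\]
This is immediate for a function space made of all the $g$ with finite squared norm
\[
\int g^2d\tau+\iint\big(g(x)-g(y)\big)^2J(x,y)\,d\tau(x)\,d\tau(y),\qquad J\ge0,
\]
which covers $L^2$ and weighted graphs. By the chain rule, it also holds for the first-order Sobolev spaces of the Lebesgue or Gaussian measure, in any dimension.

\begin{proposition}\label{prop:contraction}
If contractions operate on $\G$, then $\G$ has the majority property with $a=576$ and $b=2$.
\end{proposition}

\begin{proof}
Take $F=\{\psi\le1/24\}$. Chebyshev's inequality gives the value of $a$. Consider a $\psi$-family with $\E\|f_\omega\|^2_{\G(A_\omega)}<\infty$, and let $g_\omega$ be the minimal extension of $f_\omega$ from $A_\omega$.

Let $W$ be the set of those $u\in L^2(\nu)$ for which some $v\in V$ satisfies $\nu\{u\ne v\}\le1/24$. By Lemma~\ref{lem:PZ}, applied to differences, this $v=T(u)$ is unique, $T$ is $\sqrt2$-Lipschitz on $W$, and $T(0)=0$. Kirszbraun's theorem \cite[2.10.43]{Federer} extends $T$ to the Euclidean space $L^2(\nu)$ with the same Lipschitz constant.

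Put $h=T\circ g$. In the orthonormal coordinates $\nu(\omega)^{1/2}u_\omega$, the assumption on $\G$ gives $\E\|h_\omega\|_\G^2\le2\E\|g_\omega\|_\G^2$. For a.e.\ $x\in F$ we have $g(x)\in W$ and $T(g(x))=f(x)$. So $h_\omega=f_\omega$ a.e.\ on $F$.
\end{proof}

Contractions do not operate on Sobolev spaces of higher order. There we take the vote on local polynomial approximations, and glue the results. The gluing is in the tradition of Whitney's extension method, as developed for local approximations in \cite{DS,Shvartsman}. We write $|A|$ for the Lebesgue measure of $A$, and use the norm
\[
\|g\|^2_{H^s}=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat g(\xi)|^2d\xi .
\]

\begin{proposition}\label{prop:sobolev}
For every $s>0$, the space $H^s(\R^d)$ has the majority property for the Lebesgue measure, with constants that depend only on $d$ and $s$.
\end{proposition}

\begin{proof}
The symbol $\lesssim$ hides constants that depend only on $d$ and $s$. Let $r=\lfloor s\rfloor+1$. All polynomials have degree less than $r$, and $N$ is the dimension of the space of such scalar polynomials. Let $\D_j$, $j\ge0$, be the set of dyadic cubes of side $2^{-j}$. We write $tQ$ for the closed cube concentric with $Q$ and $t$ times as wide.

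\emph{Step 1: three standard estimates.} We state them for scalar functions. By summing over coordinates, they hold with the same constants for functions and polynomials with values in $L^2(\nu)$.

For $g\in H^s$, let $T_Q$ be its best polynomial approximation in $L^2(5Q)$, and let $e_Q=\|g-T_Q\|_{L^2(5Q)}$. Then
\begin{equation}\label{eq:F1}
\sum_{j\ge0}4^{js}\sum_{Q\in\D_j}e_Q^2\lesssim\|g\|^2_{H^s}.
\end{equation}
Indeed, split $g$ at the frequency $|\xi|=2^j$, and apply the Poincaré inequality of order $r$ to the low-frequency part. This gives $\sum_{Q\in\D_j}e_Q^2\lesssim\int\min(1,|2^{-j}\xi|^{2r})|\hat g|^2$, and \eqref{eq:F1} follows by summation since $0<s<r$.

Next, for any functions $u_j\in H^r$,
\begin{equation}\label{eq:F2}
\Big\|\sum_{j\ge0}u_j\Big\|^2_{H^s}\lesssim\sum_{j\ge0}4^{js}\big(\|u_j\|^2_{L^2}+4^{-jr}\|\nabla^ru_j\|^2_{L^2}\big),
\end{equation}
and the series converges in $H^s$ if the right-hand side is finite. This is the Cauchy--Schwarz inequality for $\sum_j\hat u_j(\xi)$ with the weights $w_j=4^{js}(1+|2^{-j}\xi|^{2r})$, which satisfy $\sum_j1/w_j\lesssim(1+|\xi|^2)^{-s}$.

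Lastly, if $A\subset Q\in\D_j$ with $|A|\ge|Q|/2$, then every polynomial $R$ satisfies
\begin{equation}\label{eq:F3}
\sum_{i=0}^r4^{-ji}\|\nabla^iR\|^2_{L^2(5Q)}\lesssim\|R\|^2_{L^2(A)} .
\end{equation}
By scaling we may take $Q=[0,1]^d$. If \eqref{eq:F3} failed, a compactness argument would yield a nonzero polynomial vanishing on a set of measure at least $1/2$.

\emph{Step 2: the set $F$.} Take $N$ interior points of $[0,1]^d$ at which polynomial interpolation is uniquely solvable. By continuity, there are balls $B_1,\dots,B_N\subset[0,1]^d$ around them, of a common volume $\beta\in(0,1]$, with the following property: for any nodes $x_i\in B_i$, interpolation is uniquely solvable, and the Lagrange polynomials $\ell_i$ satisfy $|\ell_i|\lesssim1$ on $5[0,1]^d$. Translating and scaling gives balls $B_i(Q)$ in each dyadic cube $Q$.

Let $\psi^*(x)$ be the supremum of the averages of $\psi$ over the closed cubes containing $x$. Put
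\[
\theta=\frac1{12(N+1)},\qquad Z=\{\psi\le\theta\},\qquad F=Z\cap\Big\{\psi^*\le\frac{\theta\beta}{2\cdot3^{d}}\Big\}.
\]
The Hardy--Littlewood maximal inequality gives $|\R^d\setminus F|\lesssim\int\psi^2$. Call $Q$ \emph{active} if $3Q$ meets $F$. In that case
\[
|Q\setminus Z|\le\theta^{-1}\int_{3Q}\psi\le\beta|Q|/2 ,
\]
so $Z$ covers at least half of $Q$ and at least half of each $B_i(Q)$.

\emph{Step 3: the vote.} Consider a $\psi$-family with $\E\|f_\omega\|^2_{H^s(A_\omega)}<\infty$, and let $g_\omega$ be the minimal extension of $f_\omega$ from $A_\omega$. We regard $f$ and $g$ as functions with values in $L^2(\nu)$, and define $T_Q$ and $e_Q$ from $g$. For all $x\in Z$ outside a null set, which we discard,
\[
f(x)\in V\qquad\text{and}\qquad\nu\{\omega:f_\omega(x)\ne g_\omega(x)\}\le\theta .
\]
In particular $\|f(x)\|_\nu^2\le2\|g(x)\|_\nu^2$ on $Z$, by Lemma~\ref{lem:PZ}.

Let $Q$ be active. By averaging, we can choose $x_i\in Z\cap B_i(Q)$ with $\|(g-T_Q)(x_i)\|_\nu^2\le2e_Q^2/(\beta|Q|)$. Define the polynomial $R_Q=\sum_i\ell_i\,f(x_i)$. For $x\in Z\cap5Q$, compare the vectors
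\[
v=f(x)-\sum_i\ell_i(x)f(x_i)\in V,\qquad u=g(x)-\sum_i\ell_i(x)g(x_i).
\]
They differ with probability at most $(N+1)\theta=1/12$, so $\|v\|_\nu^2\le2\|u\|_\nu^2$. Since interpolation reproduces $T_Q$, we have $u=(g-T_Q)(x)-\sum_i\ell_i(x)(g-T_Q)(x_i)$. Integrating in $x$, we obtain
\begin{equation}\label{eq:vote}
\|f-R_Q\|_{L^2(Z\cap5Q)}\lesssim e_Q .
\end{equation}

\emph{Step 4: gluing.} For each $j$, let $(\phi_Q)_{Q\in\D_j}$ be a partition of unity made of translates and dilates of one smooth nonnegative function, with $\phi_Q$ supported in $3Q$. Summing over active cubes only, define
\[
u_0=\sum_{Q\in\D_0}\phi_QR_Q,\qquad u_j=\sum_{Q\in\D_j}\ \sum_{Q'\in\D_{j-1}}\phi_Q\phi_{Q'}(R_Q-R_{Q'})\quad(j\ge1).
\]
If $\phi_Q\phi_{Q'}\ne0$, then $Q\subset5Q'$, and \eqref{eq:vote} gives $\|R_Q-R_{Q'}\|_{L^2(Z\cap Q)}\lesssim e_Q+e_{Q'}$. By \eqref{eq:F3}, the Leibniz rule and the bounded overlap of the supports,
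\[
\|u_j\|_{L^2}^2+4^{-jr}\|\nabla^ru_j\|_{L^2}^2\lesssim\sum_{Q\in\D_j\cup\D_{j-1}}e_Q^2\qquad(j\ge1).
\]
For active $Q\in\D_0$ we have $\|R_Q\|_{L^2(Z\cap Q)}\lesssim e_Q+\|g\|_{L^2(Q)}$. In the same way, this gives $\|u_0\|_{L^2}^2+\|\nabla^ru_0\|_{L^2}^2\lesssim\|g\|^2_{L^2}$. By \eqref{eq:F1} and \eqref{eq:F2}, the series $h=\sum_ju_j$ converges in $H^s$, and
\[
\E\|h_\omega\|_{H^s}^2\lesssim\E\|g_\omega\|^2_{H^s}.
\]

It remains to check that $h=f$ a.e.\ on $F$. At a point $x\in F$, every cube with $\phi_Q(x)\ne0$ is active. The sum therefore telescopes: on $F$, $u_0+\dots+u_j=\sum_{Q\in\D_j}\phi_QR_Q$. By convexity and \eqref{eq:vote},
\[
\|f-(u_0+\dots+u_j)\|^2_{L^2(F)}\lesssim\sum_{Q\in\D_j}e_Q^2 ,
\]
which tends to $0$ by \eqref{eq:F1}.
\end{proof}

The next example shows that Theorem~\ref{thm:uniform} is not a general fact about pairs of Hilbert spaces.

\begin{example}[Some assumption on $\G$ is needed]
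Fix $\delta\in(0,1)$, an integer $n>1/\delta$ and a large number $\Lambda$. On $[0,1]^2$, let $\HS$ be the space of polynomials of degree less than $n$ in $x_1$, with any Euclidean norm. Let $f_1,\dots,f_J$ be a $\Lambda^{-1}$-net of its unit sphere, and let $E_1,\dots,E_J\subset[0,1]$ be independent sets of measure $\delta$. Put $g_i=f_i(x_1)+x_1^{n+i}\one_{E_i}(x_2)$. Let $\G$ consist of the functions $h+\sum_it_ig_i$, $h\in\HS$, with squared norm $\Lambda^2\|h\|^2+\sum_it_i^2$. For a unit vector $f$ and a nearest $f_i$, the function $(f-f_i)+g_i$ satisfies \eqref{eq:hyp} with $M=\sqrt2$.

Now let $|F|\ge1/2$, and let $I$ be the set of indices for which $F\cap\{x_2\in E_i\}$ is null. Since $(1-\delta)^{|I|}\ge1/2$, we have $|I|<n$. Take a unit vector $f$ orthogonal to the $f_i$, $i\in I$. If $f=h+\sum_it_ig_i$ a.e.\ on $F$, then comparing polynomials on horizontal sections gives $t_i=0$ for $i\notin I$, and $f=h+\sum_{i\in I}t_if_i$. Hence $\|h\|\ge1$ and $\|f\|_{\G(F)}\ge\Lambda$.
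\end{example}

\section{Almost Everywhere Derivatives in RKHS}\label{sec:derivative}

The classical conditions for the functions of $\HS$ to be differentiable ask for continuous derivatives of $K$, either everywhere \cite{Zhou}, \cite[Cor.~4.36]{SC} or near the diagonal \cite{EGR}. Conversely, if all the functions of $\HS$ are differentiable everywhere, then the derivative reproducing property holds \cite[Lemma~4]{Barp}. Other kernel criteria concern the Hölder or Sobolev regularity of Gaussian sample paths \cite{DaCosta,Henderson}. Paths in $H^m$ correspond to a Hilbert--Schmidt embedding of $\HS$ in $H^m$ \cite{Henderson}. To our knowledge, no characterization was known when the exceptional set depends on the function.

From now on, $\X\subset\R^d$ is Lebesgue measurable, $P$ is a probability on $\X$ with a density $p>0$, and $\HS$ is a separable RKHS of measurable functions on $\X$, with kernel $K$ and norm $\|\cdot\|$. Every continuous kernel qualifies. Let $G_s\in L^1(\R^d)$ be the Matérn (or Bessel) kernel, whose Fourier transform is $(1+|\xi|^2)^{-s}$. For $s>d/2$, $G_s(x-y)$ is continuous and is the reproducing kernel of $H^s(\R^d)$. For $d=s=1$ it equals $\frac12e^{-|x-y|}$.

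\begin{definition}
A measurable function $f$ on $\X$ is \emph{approximately differentiable of order $m$} at $x$ if there is a polynomial $T$ of degree at most $m$ such that, for every $\eta>0$, the set $\{y\in\X:|f(y)-T(y)|\le\eta|y-x|^m\}$ has Lebesgue density one at $x$. We then put $\partial^\alpha f(x)=\partial^\alpha T(x)$ for $|\alpha|\le m$.
\end{definition}

At interior points, ordinary differentiability implies approximate differentiability. We use two classical facts.
\begin{itemize}
\item[(W)] A measurable function that is approximately differentiable of order $m$ a.e.\ on a measurable set coincides there with functions of $C^m(\R^d)$ outside sets of arbitrarily small measure. This is due to Whitney \cite{Whitney} for $m=1$, and to Liu and Tai \cite{LT} in general.
\item[(CZ)] A function of $H^m(\R^d)$ is approximately differentiable of order $m$ a.e., and its approximate and weak derivatives agree a.e.\ \cite{CZ}.
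\end{itemize}

\begin{theorem}\label{thm:main}
Let $\X$, $P$ and $\HS$ be as above, and let $s>0$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] For every $f\in\HS$ and $\varepsilon>0$, there is $g\in H^s(\R^d)$ with $P\{f\ne g\}<\varepsilon$.
\item[(ii)] For every $\varepsilon>0$, there are a compact set $F\subset\X$ with $P(F)>1-\varepsilon$ and a constant $C$ such that $\|f\|_{H^s(F)}\le C\|f\|$ for all $f\in\HS$.
\item[(iii)] For every $\varepsilon>0$, there are a compact set $F\subset\X$ with $P(F)>1-\varepsilon$ and a constant $C$ such that $K$ is bounded on $F\times F$ and, for all bounded measurable $u$,
\[
\iint_{F\times F}K(x,y)u(x)u(y)\,dx\,dy\le C^2\iint_{F\times F}G_s(x-y)u(x)u(y)\,dx\,dy .
\]
\end{itemize}
If $s>d/2$, they are also equivalent to:
\begin{itemize}
\item[(iv)] For every $\varepsilon>0$, there are a compact set $F\subset\X$ with $P(F)>1-\varepsilon$ and a constant $C$ such that $C^2G_s(x-y)-K(x,y)$ is a positive semidefinite kernel on $F$.
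\end{itemize}
If $s=m$ is an integer, they are also equivalent to:
\begin{itemize}
\item[(v)] Every $f\in\HS$ is approximately differentiable of order $m$ almost everywhere on $\X$.
\end{itemize}
\end{theorem}

We will need a compactness lemma.

\begin{lemma}\label{lem:closed}
Let $f_n\to f$ pointwise on a measurable subset of $\R^d$, and let $\|g_n\|_{H^s}\le M$. After passing to a subsequence, there is $g$ with $\|g\|_{H^s}\le M$ such that $f=g$ at almost every point where $f_n=g_n$ for infinitely many $n$.
\end{lemma}

\begin{proof}
By weak compactness and Rellich's theorem, a subsequence of $(g_n)$ converges weakly in $H^s$ and almost everywhere. Take for $g$ its limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (ii). Choose a compact set $B\subset\X$ with $P(B)>1-\varepsilon/2$ on which $p$ and $1/p$ are bounded. We regard $\HS$ as a function space on $\R^d$, with the Lebesgue measure, through the map $f\mapsto f\one_B$. Fix $\delta>0$, and for integers $M\ge1$ put
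\[
S_M=\big\{f\in\HS:\ \exists g\in H^s,\ \|g\|_{H^s}\le M,\ |\{g\ne f\one_B\}|\le\delta\big\}.
\]
These sets cover $\HS$. Indeed, (i) provides $g$ with $|B\cap\{f\ne g\}|\le\delta/2$. We multiply it by a smooth cutoff that equals $1$ on $B$ and is supported in an open set $O\supset B$ with $|O\setminus B|\le\delta/2$. The sets $S_M$ are closed, by Lemma~\ref{lem:closed} and Fatou's lemma.

By Baire's theorem, some $S_M$ contains a closed ball of radius $\rho>0$. Every $f$ with $\|f\|=\rho$ is then a difference of two elements of $S_M$. By homogeneity, \eqref{eq:hyp} holds with the constants $2M/\rho$ and $2\delta$. Theorem~\ref{thm:uniform} and Proposition~\ref{prop:sobolev} give a set $F'$ with $|\R^d\setminus F'|\le4a^2\delta$ and a constant $C$ such that $\|f\one_B\|_{H^s(F')}\le C\|f\|$ on $\HS$. Since $a$ does not depend on $\delta$, we have $P(B\cap F')>1-\varepsilon$ for $\delta$ small. Take for $F$ a large enough compact subset of $B\cap F'$.

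(ii) $\Rightarrow$ (i) is clear.

(ii) $\Leftrightarrow$ (iii). The map $x\mapsto K(x,\cdot)$ is weakly measurable with values in a separable space, hence measurable. By Lusin's theorem we may shrink $F$, in either condition, so that this map is continuous on $F$. For bounded $u$ vanishing outside $F$, the two double integrals in (iii) are then
\[
\sup_{\|f\|\le1}\Big(\int fu\Big)^2\qquad\text{and}\qquad\sup_{\|g\|_{H^s}\le1}\Big(\int gu\Big)^2=\|u\|^2_{H^{-s}} .
\]
Thus (ii) implies (iii). Conversely, under (iii) the linear form $u\mapsto\int fu$ is bounded by $C\|f\|\,\|u\|_{H^{-s}}$. By the Hahn--Banach theorem it is represented by some $g\in H^s$ of norm at most $C\|f\|$, and $g=f$ a.e.\ on $F$.

(iii) $\Rightarrow$ (iv) $\Rightarrow$ (ii), for $s>d/2$. As above, we may assume that $K$ is continuous on $F\times F$. Replace $F$ by the support of the Lebesgue measure restricted to $F$. Finite combinations of point masses in $F$ are then weak limits of measures $u\,dx$ carried by $F$, and (iv) follows by continuity of the two kernels. Condition (iv) implies (ii) by Aronszajn's restriction and inclusion theorems \cite{Aronszajn}.

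(i) $\Leftrightarrow$ (v), for $s=m$. Under (v), apply (W) and multiply by a cutoff to obtain (i). Under (i), $\X$ is covered up to a null set by countably many sets $\{f=g\}$ with $g\in H^m$. By (CZ), $f$ is approximately differentiable of order $m$ at almost every density point of each of them.
\end{proof}

\begin{remark}
If $\X$ is open and every function of $\HS$ is $m$ times differentiable a.e.\ in the ordinary sense, then (v) holds, and so does the domination of $K$. The converse needs approximate derivatives, because the criterion ignores null sets: consider the kernel $\one_{\mathbb Q}(x)\one_{\mathbb Q}(y)$. For continuous stationary kernels and first partial derivatives, the distinction disappears (Corollary~\ref{cor:stationary}).
\end{remark}

When the criterion fails, it fails for most functions of $\HS$. The following dichotomy is in the spirit of a theorem of Saks on sequences of operators \cite{Saks}.

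\begin{proposition}\label{prop:generic}
For every $s>0$ there is a measurable set $\X_s\subset\X$ such that:
\begin{itemize}
\item[(a)] if $P(\X_s)>0$, the restriction of $K$ to $\X_s$ satisfies the conditions of Theorem~\ref{thm:main};
\item[(b)] for all $f$ in a residual subset of $\HS$, the set $\{f=g\}\setminus\X_s$ is null for every $g\in H^s$.
\end{itemize}
\end{proposition}

\begin{proof}
We work modulo null sets. Let $N(f)$ be the essential union of the sets $\{f=g\}$, $g\in H^s$. Finitely many functions $g$ can be glued over disjoint compact sets by smooth cutoffs. Hence, for every measurable $A$,
\begin{equation}\label{eq:glue}
P(A\cap N(f))=\sup_{g\in H^s}P(A\cap\{f=g\}).
\end{equation}
By Lemma~\ref{lem:closed}, the set of those $f$ for which some $g$ satisfies $\|g\|_{H^s}\le M$ and $P(A\cap\{f=g\})\ge t$ is closed. So \eqref{eq:glue} is a Borel function of $f$. As $L^2(P)$ is separable, the map $f\mapsto\one_{N(f)}\in L^2(P)$ is Borel. Its restriction to some residual set $\mathcal R\subset\HS$ is therefore continuous \cite[Thm.~8.38]{Kechris}.

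Let $f_0\in\mathcal R$ and $h\in\HS$. Each set $\mathcal R\cap(\mathcal R-h/n)$ is dense, so we can pick $f_n$ in it with $f_n\to f_0$. By linearity, $N(h)\supset N(f_n)\cap N(f_n+h/n)$. The indicators of both sets on the right converge to that of $N(f_0)$, whence $N(h)\supset N(f_0)$.

It follows that $N(f_0)$ is the same set $\X_s$ for all $f_0\in\mathcal R$, which is (b). It also follows that $N(h)\supset\X_s$ for all $h\in\HS$. By \eqref{eq:glue}, this is condition (i) on $\X_s$.
\end{proof}

Theorem~\ref{thm:main} turns a qualitative property of individual functions into quantitative information on the kernel.

\begin{corollary}\label{cor:consequences}
Assume the conditions of Theorem~\ref{thm:main}. For every $\varepsilon>0$ there is a compact set $F$ with $P(F)>1-\varepsilon$ such that:
\begin{itemize}
\item[(a)] the $j$th eigenvalue of the integral operator of $K$ on $L^2(F,P)$ is $O(j^{-2s/d})$;
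\item[(b)] if $s>d/2$, then $K$ coincides on $F\times F$ with a positive semidefinite kernel $K'$ on $\R^d$ whose derivatives $\partial_x^\alpha\partial_y^\gamma K'$ exist and are continuous for $|\alpha|,|\gamma|<s-d/2$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $F$ as in (ii), or as in (iv) if $s>d/2$, with $p$ bounded on $F$. Let $\mathcal E:\HS\to H^s$ be a bounded linear extension operator from $F$. The map $\HS\to L^2(F,P)$ factors through $\mathcal E$ and the restriction from $H^s$ to $L^2$ of a ball. The latter has singular values $O(j^{-s/d})$, which gives (a).

Under (iv) we can choose $\mathcal E$ so that $\mathcal Ef=f$ everywhere on $F$. Then $\Phi(x)=\mathcal E^*G_s(x-\cdot)$ equals $K(x,\cdot)$ for $x\in F$. The map $x\mapsto G_s(x-\cdot)\in H^s$ is $C^k$ for $k<s-d/2$, so $K'(x,y)=\langle\Phi(x),\Phi(y)\rangle$ satisfies (b).
\end{proof}

For $d=1$ and $s=2$, part (b) is a partial converse to \cite[Thm.~2]{EGR}. If every function of $\HS$ is twice differentiable a.e., then outside a set of small probability $K$ agrees with a kernel that satisfies the hypothesis of that theorem.

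We now turn to stationary kernels. As in Stein's maximal principle \cite{Stein}, translation invariance removes the exceptional set.

\begin{corollary}\label{cor:stationary}
Let $K(x,y)=\int e^{i\xi\cdot(x-y)}d\sigma(\xi)$, where $\sigma$ is a finite symmetric measure on $\R^d$. Whatever $\X$ and $P$, the conditions of Theorem~\ref{thm:main} hold if and only if
\begin{equation}\label{eq:spectral}
\sup_{\zeta\in\R^d}\ (1+|\zeta|^2)^s\,\sigma\big(B(\zeta,1)\big)<\infty .
\end{equation}
For $s=1$, this is also equivalent to every function of the RKHS of $K$ on $\R^d$ having ordinary first partial derivatives almost everywhere.
\end{corollary}

\begin{proof}
Assume \eqref{eq:spectral}. Fix a ball, and $\chi\in C_c^\infty$ equal to $1$ on it. If $u$ is bounded and supported in the ball, then $u=\chi u$, so that $|\hat u|^2\le C|\hat u|^2*|\hat\chi|$. By the rapid decay of $\hat\chi$,
\[
\iint K(x,y)u(x)u(y)\,dx\,dy=\int|\hat u|^2d\sigma\le C'\int|\hat u(\zeta)|^2(1+|\zeta|^2)^{-s}d\zeta .
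\]
So the inequality of (iii) holds on every ball, and the RKHS of $K$ on $\R^d$ is contained in $H^s_{\rm loc}$.

Conversely, let the inequality of (ii) hold on a compact set $F$ with $|F|>0$. Let $r=\lfloor s\rfloor+1$ and $\Delta_tf=f(\cdot+t)-f$. For small $t\in\R^d$, the set $F_t=\bigcap_{k=0}^r(F-kt)$ has measure at least $|F|/2$. Since $\|\Delta_t^rg\|_{L^2}\le C|t|^s\|g\|_{H^s}$, we get
\begin{equation}\label{eq:diff}
\|\Delta^r_tf\|_{L^2(F_t)}\le C'|t|^s\|f\|
\end{equation}
on $\HS$, and hence on its complexification. Fix $x_0\in F$ and $\rho>0$. For large $\zeta$, take
\[
t=\frac{\pi\zeta}{|\zeta|^2},\qquad f(x)=\int_{B(\zeta,\rho)}e^{i\xi\cdot(x-x_0)}d\sigma(\xi),\qquad\text{so that}\quad\|f\|^2\le\sigma(B(\zeta,\rho)).
\]
Then
\[
|\Delta_t^rf(x)|=\Big|\int_{B(\zeta,\rho)}e^{i(\xi-\zeta)\cdot(x-x_0)}(e^{i\xi\cdot t}-1)^r\,d\sigma(\xi)\Big| .
\]
If $\rho$ is small enough, depending only on $F$ and $r$, the integrand is within distance $1$ of $(-2)^r$ for all $x\in F$. So $|\Delta_t^rf|\ge\sigma(B(\zeta,\rho))$ on $F_t$, and \eqref{eq:diff} gives $\sigma(B(\zeta,\rho))=O(|\zeta|^{-2s})$. Covering a unit ball by balls of radius $\rho$ yields \eqref{eq:spectral}.

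For the last assertion, a continuous function of $H^1_{\rm loc}$ is locally absolutely continuous on almost every line parallel to an axis, and so has partial derivatives a.e. Conversely, a function with partial derivatives a.e.\ is approximately differentiable a.e., by Stepanov's theorem \cite[3.1.4]{Federer}.
\end{proof}

\begin{remark}
If all the functions of this RKHS have partial derivatives at one common point, then $\int|\xi|^2d\sigma<\infty$, by the Banach--Steinhaus theorem and Fatou's lemma. So the reproducing property asks that the numbers $|\zeta|^2\sigma(\zeta+[0,1)^d)$, $\zeta\in\mathbb Z^d$, be summable, whereas differentiability almost everywhere only asks that they be bounded.
\end{remark}

\begin{example}[A smoother kernel with rougher functions]
On $\R$, the Laplace kernel is not $C^1$, and it satisfies \eqref{eq:spectral} with $s=1$. The kernel $\sum_{j\ge1}j\,4^{-j}\cos(2^j(x-y))$ is of Hölder class $C^\alpha$ for all $\alpha<2$, and it violates \eqref{eq:spectral}. By Corollary~\ref{cor:stationary}, its set $\X_1$ is null. By Proposition~\ref{prop:generic} and (W), a generic function of its RKHS is differentiable almost nowhere.
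\end{example}

\begin{example}[The exceptional set cannot be avoided]\label{ex:singular}
Let $c$ be continuous and strictly increasing on $[0,1]$, with $c(0)=0$ and $c'=0$ a.e. The RKHS of $K(x,y)=\min(c(x),c(y))$ consists of the functions $x\mapsto\int_0^xv\,dc$ with $v\in L^2(dc)$. Each of them has derivative zero a.e., so Theorem~\ref{thm:main} applies with $s=1$. However, $c\in\HS$ is not absolutely continuous on any interval. Thus no set $F$ in (ii) contains an interval.
\end{example}

\section{Mean Embedding of Derivative Data}\label{sec:mean}

Under condition (v), the forms $h\mapsto Lh(x)$ need not have representers, so the representer theorem does not apply to \eqref{eq:reg} as it stands. We recover it by composing the two operations studied in \cite{EGR}, differentiation and integration, as in weak formulations of differential equations.

Let $L=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha$, where the coefficients are measurable and the derivatives are approximate. As in \cite{EGR}, we write $L^\ell K(x,y)=(LK(\cdot,y))(x)$. Let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ that contains $x$.

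\begin{theorem}\label{thm:learning}
Assume condition (v) of Theorem~\ref{thm:main}. For every $\varepsilon>0$ there is a compact set $F\subset\X$ with $P(F)>1-\varepsilon$ such that the following hold.
\begin{itemize}
\item[(a)] For all $u\in L^2(F)$, the function $\mu_u:y\mapsto\int_FL^\ell K(x,y)u(x)\,dx$ belongs to $\HS$, and
\[
\forall f\in\HS:\qquad\int_FLf(x)u(x)\,dx=\langle f,\mu_u\rangle .
\]
Let $\widetilde{L_j}(x)$ denote $\mu_u$ for $u=2^{jd}\one_{Q_j(x)\cap F}$. Then, for each $f\in\HS$, $\langle f,\widetilde{L_j}(x)\rangle\to Lf(x)$ for a.e.\ $x\in F$.
\item[(b)] Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X\sim P$ and $\E Y^2<\infty$. Fix $\lambda>0$. The minimizer $\hat h_n$ of
\[
\frac1n\sum_{i\le n:\,X_i\in F}\big(\langle h,\widetilde{L_j}(X_i)\rangle-Y_i\big)^2+\lambda\|h\|^2
\]
is a linear combination of the $\widetilde{L_j}(X_i)$. If $j=j_n\to\infty$ and $n2^{-j_nd}\to\infty$, then $\E\|\hat h_n-h_\lambda\|^2\to0$, where $h_\lambda$ minimizes $\E[(Lh(X)-Y)^2\one_F(X)]+\lambda\|h\|^2$.
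\end{itemize}
\end{theorem}

\begin{proof}
Take $F$ as in (ii), with $p$ and the $c_\alpha$ bounded on $F$. By (CZ), the approximate derivatives of $f\in\HS$ agree a.e.\ on $F$ with the weak derivatives of its minimal extension. Hence $D:f\mapsto\one_FLf$ is bounded from $\HS$ to $L^2(\R^d)$. We have $(D^*u)(y)=\langle u,DK(\cdot,y)\rangle_{L^2}=\mu_u(y)$, which is the first part of (a).

Let $\Pi_j$ be the operator that averages over the cubes of $\D_j$. Then
\[
\langle f,\widetilde{L_j}(x)\rangle=\Pi_jDf(x),\qquad\|\widetilde{L_j}(x)\|^2\le2^{jd}\|D\|^2 .
\]
Lebesgue's differentiation theorem gives the second part of (a).

For (b), put $w=p\one_F$ and $y(x)=\E[Y\mid X=x]$. Then $w$ is bounded and $wy\in L^2(\R^d)$. The normal equation of the population problem is $\lambda h_\lambda=D^*(w(y-Dh_\lambda))$. That of the empirical problem shows that $\hat h_n$ lies in the span of the $\widetilde{L_j}(X_i)$, and it can be written as
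\[
(S_n+\lambda)(\hat h_n-h_\lambda)=\frac1n\sum_{i=1}^n\xi_i-\lambda h_\lambda ,
\]
where $S_n=\frac1n\sum_i\one_F(X_i)\,\widetilde{L_j}(X_i)\otimes\widetilde{L_j}(X_i)$ is positive semidefinite and
\[
\xi_i=\one_F(X_i)\big(Y_i-\Pi_jDh_\lambda(X_i)\big)\widetilde{L_j}(X_i).
\]
Therefore
\[
\lambda^2\,\E\|\hat h_n-h_\lambda\|^2\le\frac1n\E\|\xi_1\|^2+\|\E\xi_1-\lambda h_\lambda\|^2 .
\]
The first term is $O(2^{jd}/n)$. The $\Pi_j$ are orthogonal projections that converge strongly to the identity. Hence $\E\xi_1=D^*\Pi_j\big(w(y-\Pi_jDh_\lambda)\big)$ converges to $\lambda h_\lambda$, and the second term tends to $0$ as well.
\end{proof}

\end{document}
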